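\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cc}{\mathfrak{c}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ini}{\mathcal{S}}
\newcommand{\sce}[1]{(\mathsf{#1})}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\begin{document}

\title{Lifted Markov Chains Through Their Flows:\\ Short Proofs of the Mixing Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apers, Ticozzi and Sarlette classified the mixing speed of lifted Markov chains according to two constraints: mixing from every lifted state, and invariance of the target distribution. With both constraints a lift gives no speedup, with either one it obeys a conductance bound, and with neither it can mix in diameter time. We give a short, self-contained proof of the whole classification by working with probability flows. All the conductance bounds follow from one union bound, applied to the flow of the walker averaged over time. Diameter-time mixing follows by diverting a small amount of flow onto copies of shortest paths, which leaves the target distribution exactly in place. The proofs need no stochastic bridges, no simulation of one lift by another, and no correction of a perturbed steady state.
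\end{abstract}

\section{Introduction}

A walker on a graph can often approach a target distribution faster if it carries some memory. Lifted Markov chains \cite{DHN,CLP} model this memory by splitting each node into several copies. How much is gained depends on what the designer is allowed to do, and Apers, Ticozzi and Sarlette \cite{ATS} analyzed this dependence for five design constraints.

Their main result is a classification, proved in their Theorems 1--5 and Corollary 1 and collected in their Table I. Two of the constraints decide the outcome: that the lift must mix without being initialized, and that a walker who starts with the target distribution must keep it. If both are imposed, the lift behaves as an ordinary Markov chain. If at least one is imposed, the mixing time is at least of the order of the inverse conductance. If neither is imposed, the diameter of the graph is achievable.

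The purpose of this paper is to prove all of these statements more simply. The two longest arguments in \cite{ATS} each have to produce a chain with a prescribed stationary behavior. We specify such chains by their \emph{flows}, for which stationarity just says that inflow equals outflow. This condition survives averaging, which gives the lower bounds. It also survives rerouting, which gives the upper bound.

Sections \ref{sec:lifts} and \ref{sec:scen} fix the model and the scenarios, and the latter ends with a comparison to earlier proofs. Section \ref{sec:extreme} treats the cases of no speedup and of diameter-time mixing, Section \ref{sec:cond} treats the conductance bounds, and Section \ref{sec:summary} summarizes the results.

\section{Lifts of a Graph and their Flows}\label{sec:lifts}

Let $\G=(\V,\E)$ be a connected graph with $N\geq2$ nodes and diameter $D$. Edges are read as ordered pairs, and directed graphs are allowed if they are strongly connected. The walker may always stay in place, so $\E$ contains every loop $(i,i)$; this convention is used in \cite{ATS} and is explicit in \cite{GSI,PRA}. The target distribution $\pi$ is positive on $\V$.

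Distributions are column vectors, $e_i$ is the point mass at $i$, and $P_{j,i}$ is the probability of a step from $i$ to $j$. A stochastic matrix $P$ on $\V$ is \emph{local} if $P_{j,i}>0$ implies $(i,j)\in\E$.

\begin{defin}
A \emph{lift} consists of a finite set $\hat\V$, a surjection $\cc:\hat\V\to\V$, and a stochastic matrix $A$ on $\hat\V$ such that $A_{b,a}>0$ implies $(\cc(a),\cc(b))\in\E$.
\end{defin}

The lifted distribution evolves as $x(t)=A^tx(0)$. Its marginal on $\V$ is $p(t)=Cx(t)$, where $Ce_a=e_{\cc(a)}$.

A \emph{flow} on a finite set is a family of numbers $Q(i\to j)\geq0$ with total sum $1$. It is \emph{balanced} at $i$ if the inflow and outflow of $i$ agree, a loop counting towards both. A chain $M$ with steady state $\mu$ has the \emph{ergodic flow}
\begin{equation}\label{eq:flow}
Q(i\to j)=M_{j,i}\,\mu_i ,
\end{equation}
which is balanced everywhere. Conversely, let $Q$ be balanced everywhere, with outflows $\mu_i>0$. Then \eqref{eq:flow} defines a stochastic matrix $M$, and $M\mu=\mu$ because $(M\mu)_j$ is the inflow of $j$. The \emph{projection} of a flow $\hat Q$ on $\hat\V$ assigns to $i\to j$ the sum of $\hat Q(a\to b)$ over $a\in\cc^{-1}(i)$ and $b\in\cc^{-1}(j)$.

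We use only the following textbook facts \cite{LP}. A finite chain has a steady state. If the chain is irreducible, this state is unique and positive; if moreover some diagonal entry is positive, every initial distribution converges to it. Finally, stochastic maps do not increase the total variation distance $\|p-q\|_{TV}=\max_{\X}|p(\X)-q(\X)|$.

\section{Design Scenarios and Mixing Times}\label{sec:scen}

We keep the labels of \cite{ATS}. A lowercase letter imposes a constraint, and the uppercase letter drops it. A string of letters denotes all the scenarios that contain them.

\subsection{Initialization and invariance}

Let $\Ini$ be the set of allowed initial distributions $x(0)$.
\begin{itemize}
\item[$\sce{s}$] $\Ini$ consists of all distributions on $\hat\V$.
\item[$\sce{S}$] The designer picks a stochastic map $F$ with $CF=I$, and $\Ini$ consists of the vectors $Fp$ with $p$ a distribution on $\V$. Thus $Fe_i$ is supported on $\cc^{-1}(i)$.
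\end{itemize}
The invariance constraint $\sce{i}$ requires $CA^tx=\pi$ for all $t$, whenever $x\in\Ini$ and $Cx=\pi$. It is dropped in $\sce{I}$.

\subsection{Convergence of the marginal and of the lift}

Every lift we consider satisfies $CA^tx\to\pi$ for all $x\in\Ini$. Its \emph{marginal mixing time} $\tau_M(\epsilon)$ is the least integer $T\geq1$ such that
\[
\|CA^tx-\pi\|_{TV}\leq\epsilon\quad\text{for all }t\geq T,\ x\in\Ini .
\]
Scenario $\sce{M}$ asks for no other convergence. Scenario $\sce{m}$ asks that $A^tx$ converge to a steady state $\hat\pi$, and $\tau(\epsilon)$ is defined in the same way from $\|A^tx-\hat\pi\|_{TV}$. Since $C$ is stochastic, $\tau_M\leq\tau$. We bound $\tau_M$ from below and $\tau$ from above, so both scenarios are always covered.

\subsection{Irreducibility and prescribed flows}

Constraint $\sce{r}$ requires $A$ to be irreducible. Constraint $\sce{e}$ refers to a given irreducible local chain $P$ with $P\pi=\pi$. It requires that, for every steady state of $A$, the ergodic flow of $A$ project onto that of $P$. Its relaxation $(\mathsf{e}_\delta)$ permits an error of at most $\delta$ on each edge. These constraints are dropped in $\sce{R}$ and $\sce{E}$ respectively.

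\subsection{Relation to earlier work}

For diameter-time mixing, \cite{ATS} invokes stochastic bridges and combines them in a ``node-clock'' lift. Making that lift irreducible moves its steady state. The marginal is then restored by solving a perturbed linear system and adjusting the transition matrix along a spanning tree. Dervovic \cite{Der} makes the bridges of the reducible lift explicit through search trees and maximum flows, with marginal mixing time $D$.

Our construction uses an older device of Chen, Lov\'asz and Pak \cite{CLP}, who attach copies of paths to a chain and subtract their flow from it. Jung, Shah and Shin \cite{JSS} use paths padded to length $D$ in their pseudo-lifts, which need not preserve the marginal. Drawing the destination first is the idea of the naive stopping rule \cite{LW}. In \cite{CLP} the paths must carry enough flow for the walker to find them quickly, which leads to a multicommodity flow problem. Our observation is that under $\sce{S}$ the walker can be placed on the paths, so any sufficiently small flow will do and nothing has to be solved for.

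For the conductance bound under $\sce{Si}$, \cite{ATS} first treats $\sce{s}$, extending \cite{CLP}. It then simulates the given lift by a periodic lift that mixes from every state, and obtains $1/(8\Phi)$. The same authors extended the simulation method to general local evolutions \cite{GSI} and to quantum walks \cite{PRA}. The constant $1/4$ already appears in \cite[Thm.~2]{PRA}, so we claim only a simpler proof of it for lifts. We count cut crossings as in the standard proof of the bottleneck bound for a stationary chain \cite[Sec.~7.2]{LP}. What we add is the time average of the flow. It lets that count apply directly to a walker that is neither stationary nor Markovian, and so removes the simulation.

The conclusion of Theorem \ref{thm:none} is strong lumpability \cite{KS}, and its proof is the argument of \cite{ATS} reduced to moving a single point mass. The authors of \cite{ATS} also published a longer journal treatment \cite{SPA}. Its full text was not available to us, and the comparisons above refer to the other papers cited.

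\section{The Extreme Cases:\\ No Speedup and Diameter Time}\label{sec:extreme}

\subsection{Scenarios where the marginal is a Markov chain}

The first statement is \cite[Thm.~1]{ATS}.

\begin{thm}\label{thm:none}
For every lift in $\sce{si}$ there is a local stochastic matrix $P$ such that $p(t+1)=Pp(t)$ for all $t$ and all $x(0)$.
\end{thm}

\begin{proof}
Let $\cc(a)=\cc(b)=i$. Take a distribution $x$ with $Cx=\pi$ and $x_a=\pi_i$. Then $x'=x+\pi_i(e_b-e_a)$ is also a distribution with marginal $\pi$. By $\sce{si}$ we have $CAx=CAx'=\pi$, and hence $CAe_a=CAe_b$. We may therefore define $Pe_i=CAe_a$ for any $a\in\cc^{-1}(i)$. This $P$ is stochastic and local, and $CA=PC$.
\end{proof}

\subsection{Scenarios where the diameter is attained}

The next statement contains \cite[Thm.~2 and Cor.~1]{ATS}, which give $\tau(1/4)\leq D+1$ with $O(DN^2)$ lifted nodes. Call a local chain \emph{full} if it gives positive probability to every edge of $\G$, loops included.

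\begin{thm}\label{thm:diam}
Let $\epsilon,\delta\in(0,1)$. Every scenario in $\sce{SI}$ outside $\sce{SIre}$, and every scenario in $(\mathsf{SIre}_\delta)$, admits a lift with $DN^2+N$ nodes and
\[
\tau_M(\epsilon)\leq\tau(\epsilon)\leq D .
\]
The same holds in $\sce{SIre}$ if the reference chain is full.
\end{thm}

\begin{proof}
For each $(u,v)\in\V^2$ fix a walk $u=w_0,\dots,w_D=v$ in $\G$, by padding a shortest path with loops. Let $\hat\V$ consist of a copy of $\V$, called the \emph{base}, and of the \emph{route nodes} $(u,v,t)$ for $0\leq t<D$. The map $\cc$ is the identity on the base and sends $(u,v,t)$ to the node $w_t$ of the walk from $u$ to $v$. We write $(u,v,D)$ for the base node $v$.

Let $A$ move $(u,v,t)$ to $(u,v,t+1)$ with probability one for $t<D$, and initialize by
\[
Fe_u=\sum_{v\in\V}\pi_v\,e_{(u,v,0)} .
\]
The walker thus draws a destination from $\pi$ and walks to it. If $\pi^*$ denotes $\pi$ placed on the base, then
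\begin{equation}\label{eq:arrive}
A^DFp=\pi^*\quad\text{for every distribution }p .
\end{equation}
It remains to define the transitions out of the base.

\emph{Scenarios with $\sce{R}$.} Let $A$ act on the base as the reference chain $P$, or as the identity if there is none. Then $\pi^*$ is a steady state, and \eqref{eq:arrive} gives $\tau(\epsilon)\leq D$. Every steady state $\hat\pi=A^D\hat\pi$ is supported on the base. Under $\sce{e}$ it therefore equals $\pi^*$, and the flows match.

\emph{Scenarios with $\sce{re}$ and a full $P$.} Put the ergodic flow $Q$ of $P$ on the base, and choose $\gamma>0$ such that
\[
\gamma(D+1)N^2<\min\Big\{\epsilon,\ \min_{(i,j)\in\E}Q(i\to j)\Big\}.
\]
For each pair $(u,v)$ consider the lifted path
\begin{equation}\label{eq:path}
u\to(u,v,0)\to\cdots\to(u,v,D)=v ,
\end{equation}
whose first edge lies over the loop at $u$. For every edge $a\to b$ of every such path, \emph{move an amount $\gamma$ of flow from the base edge $\cc(a)\to\cc(b)$ to $a\to b$}. The resulting flow $\hat Q$ still projects onto $Q$, and it is positive on all base edges by the choice of $\gamma$.

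Each route node has inflow and outflow $\gamma$. The sum of inflow minus outflow over $\cc^{-1}(i)$ is zero, because $Q$ is balanced at $i$. So $\hat Q$ is also balanced at the one remaining node of $\cc^{-1}(i)$, the base node $i$.

By \eqref{eq:flow}, $\hat Q$ defines a lift $A$ and a steady state $\hat\pi$. Each route node has a single outgoing edge, so $A$ acts on the routes as prescribed. The paths \eqref{eq:path} make $A$ irreducible, and the base loops ensure convergence to $\hat\pi$. Since $\hat Q$ projects onto $Q$, constraint $\sce{e}$ holds and $C\hat\pi=\pi$. In particular $\hat\pi\leq\pi^*$ on the base, while $\hat\pi$ has mass $\gamma DN^2$ outside it. By \eqref{eq:arrive} and contraction, for all $t\geq D$,
\[
\|A^tFp-\hat\pi\|_{TV}\leq\|\pi^*-\hat\pi\|_{TV}=\gamma DN^2<\epsilon .
\]

\emph{Scenarios with $\sce{rE}$ or $(\mathsf{re}_\delta)$.} There is a full chain $P^+$ with steady state $\pi$. Indeed, choose a closed walk through each edge, send a sufficiently small positive flow around each of these walks, and add flow to each loop $(i,i)$ until the outflow of $i$ is $\pi_i$. For $\sce{E}$, apply the previous case to $P^+$. For $(\mathsf{e}_\delta)$, apply it to $(1-\delta)P+\delta P^+$, whose ergodic flow is within $\delta$ of that of $P$ on every edge.
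\end{proof}

The exception made in \cite{ATS} for $\sce{SIre}$ cannot be removed for all reference chains.

\vspace{2mm}\noindent\textbf{Example 1 (\emph{Unused edges}):}
Let $\G$ be complete on $8$ nodes, let $\pi$ be uniform, and let $P$ be the lazy simple walk on an $8$-cycle. Under $\sce{re}$ every transition of $A$ carries positive flow, so it lies over a transition of $P$. Two steps after starting from a given node, the marginal is supported on at most $5$ nodes and is at distance at least $3/8$ from $\pi$. Hence $\tau_M(1/4)>2=D+1$. \hfill$\square$

\section{Conductance Bounds}\label{sec:cond}

\subsection{Conductance of a time-averaged flow}

Let $P$ have steady state $\pi$ and ergodic flow $Q$. Its conductance is
\[
\Phi(P)=\min_{0<\pi(\X)\leq1/2}\frac{Q(\X\to\X^c)}{\pi(\X)} ,
\]
where $Q(\X\to\X^c)$ is the total flow from $\X\subset\V$ to its complement. The conductance $\Phi$ of $\G$ towards $\pi$ is the maximum of $\Phi(P)$ over the local chains whose unique steady state is $\pi$.

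\begin{lemma}\label{lem:avg}
Let $T\geq1$ and $0\leq\epsilon<1/2$. Let $v_0,\dots,v_T$ be a random walk along edges of $\G$, with an arbitrary joint law, such that
\begin{itemize}
\item[(a)] every $v_t$ has law $\pi$;
\item[(b)] for every $i$, the law of $v_T$ given $v_0=i$ is within total variation distance $\epsilon$ of $\pi$.
\end{itemize}
Then
\[
\bar Q(i\to j)=\frac1T\sum_{t=0}^{T-1}\Pr[v_t=i,\ v_{t+1}=j]
\]
is the ergodic flow of an irreducible local chain $\bar P$ with steady state $\pi$, and $T\,\Phi(\bar P)\geq\frac12-\epsilon$.
\end{lemma}

\begin{proof}
The flow $\bar Q$ is supported on $\E$, and by (a) it has inflow and outflow $\pi_i$ at each node $i$. It therefore defines a local chain $\bar P$ with steady state $\pi$.

Let $0<\pi(\X)\leq1/2$. A walk that starts in $\X$ and ends outside it must leave $\X$ at some step. Using (b) and then the union bound,
\begin{align*}
\big(\tfrac12-\epsilon\big)\pi(\X)
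&\leq\Pr[v_0\in\X,\ v_T\notin\X]\\
&\leq\sum_{t=0}^{T-1}\Pr[v_t\in\X,\ v_{t+1}\notin\X]\\
&=T\,\bar Q(\X\to\X^c).
\end{align*}
This is the claimed inequality. It also shows that every cut carries positive flow from its lighter side. By balance the same amount flows back, so $\bar P$ is irreducible.
\end{proof}

\subsection{Scenarios limited by the conductance}

At $\epsilon=1/4$ the following statement gives \cite[Thm.~3]{ATS}. It also gives \cite[Thms.~4 and 5]{ATS}, with $1/(4\Phi)$ in place of $1/(8\Phi)$.

\begin{thm}\label{thm:cond}
Let $0<\epsilon<1/2$. Every lift in $\sce{s}$ or in $\sce{i}$ satisfies
\[
\tau_M(\epsilon)\geq\frac{1/2-\epsilon}{\Phi} .
\]
In $\sce{se}$ with reference chain $P$, the same holds with $\Phi(P)$ in place of $\Phi$.
\end{thm}

\begin{proof}
It suffices to treat $\sce{s}$ and $\sce{Si}$. Run the lift from a steady state $\hat\pi$ in the first case and from $F\pi$ in the second. Let $v_t$ be the image under $\cc$ of its position at time $t$, and let $T=\tau_M(\epsilon)$.

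Under $\sce{s}$, the law of $v_t$ is constant and converges to $\pi$, so (a) holds. Under $\sce{Si}$, (a) is the invariance constraint. Conditioning on $v_0=i$ only changes the initial distribution, and the new one belongs to $\Ini$: this is automatic under $\sce{s}$, and under $\sce{Si}$ it equals $Fe_i$. Hence (b) holds, and Lemma \ref{lem:avg} gives
\[
\tfrac12-\epsilon\leq T\,\Phi(\bar P)\leq T\,\Phi .
\]
Under $\sce{se}$, each term in the average $\bar Q$ is the projected ergodic flow of $A$, so $\bar P=P$.
\end{proof}

As shown in \cite[Example~3]{ATS}, $\Phi(P)$ cannot replace $\Phi$ under $\sce{Sie}$. This too follows from our construction.

\vspace{2mm}\noindent\textbf{Example 2 (\emph{Two nodes}):}
Let $N=2$, let $\pi$ be uniform, and let $P$ switch nodes with probability $\alpha\in(0,1)$. Then $P$ is full and $\Phi(P)=\alpha$. The irreducible lift of Theorem \ref{thm:diam} and its initialization are symmetric under exchanging the two nodes, so $CA^tF\pi=\pi$ for all $t$. This lift lies in $\sce{Simre}$ and has $\tau(1/4)=1$, however small $\alpha$ is. \hfill$\square$

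\section{Summary and Outlook}\label{sec:summary}

Table \ref{tab:summary} lists the results, which imply every row of the classification in \cite{ATS}. The proof of Theorem \ref{thm:cond} also explains why $\sce{s}$ and $\sce{i}$ lead to the same bound. Each supplies one allowed run of the lift whose marginal equals $\pi$ at all times, and Lemma \ref{lem:avg} applies to that run.

\begin{table}[ht]
\centering
\caption{The classification at $\epsilon=1/4$.}\label{tab:summary}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Scenarios} & \textbf{Mixing time} & \textbf{Theorem}\\
\hline
$\sce{si}$ & no speedup & \ref{thm:none}\\
\hline
$\sce{s}$ or $\sce{i}$ & $\geq1/(4\Phi)$ & \ref{thm:cond}\\
$\sce{se}$ & $\geq1/(4\Phi(P))$ & \ref{thm:cond}\\
\hline
$\sce{SI}\setminus\sce{SIre}$ & $\leq D$ achievable & \ref{thm:diam}\\
$(\mathsf{SIre}_\delta)$ & $\leq D$ achievable & \ref{thm:diam}\\
$\sce{SIre}$ with $P$ full & $\leq D$ achievable & \ref{thm:diam}\\
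\hline
\end{tabular}
\end{table}

As in \cite{ATS}, the upper bound is an existence result. Our initialization already samples from $\pi$, and the irreducible lift depends on the accuracy $\epsilon$. The construction shows what the locality of the steps permits, and it does not address the design of fast lifts from local information.

\end{document}
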